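# Market-implied time to transition without a functional form: identification and efficient inference from hidden deadline revisions

Claude

*Autonomous unpublished manuscript*

## Abstract

The switching deadline-constrained model of Mercuri, Perchiazzo, Rroji and Stefani links the volatility of a greenium spread to the *Time to Transition* (TtT), the time left until the transition date currently perceived by the market. Its inference theory takes the candidate dates and the form of the volatility as given. This paper estimates the TtT itself when volatility is an unknown smooth, strictly increasing function of the TtT, common to all regimes. The initial deadline is known. It is revised exogenously, at a known rate $\lambda$, on hidden dates and to hidden values. The revised values of the TtT have unknown Lipschitz densities, which cover an interval containing the initial and the current TtT.

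From $n$ increments on a fixed window, the current TtT can be estimated uniformly consistently if and only if $\lambda\to\infty$ and $\lambda/\sqrt n\to0$. In this range, and above a power of $n$ that decreases with the smoothness, the minimax rate is $\lambda/\sqrt n$ and an explicit estimator is conditionally asymptotically normal. When the revised values of the TtT are independent and identically distributed, it is efficient even against estimators that are told the revision dates. If the deadlines form a homogeneous Markov chain satisfying a Doeblin condition, the exact condition becomes $\lambda\to\infty$ and $\lambda/n\to0$, and the minimax exponent changes direction twice as $\lambda$ grows.

## 1 Introduction

European climate law sets targets for 2030 and 2050. Investors may expect the transition on another date, and they may change their minds often. Mercuri et al. (2026) propose to read the perceived date from the difference between two nodes of the greenium term structure. They model this spread as a mean-reverting diffusion pinned to zero at the perceived deadline, with a volatility that decays as the deadline approaches. In their Switching Regulatory Deadline-Constrained Model (SRDCM), the deadline follows a hidden Markov chain. They ask under which observation schemes such a model yields structural information on timing.

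Their analysis stops short of the Time to Transition. The candidate deadlines are inputs, and the asymptotic results concern the parameters of the volatility. One could make the deadline a further parameter, but its estimate would come from extrapolating an assumed curve to its zero. We ask whether prices determine the TtT when the shape of that curve is unknown.

They can, and the reason is the switching itself. Between two revisions, the TtT falls by exactly one day per day. The slope of the variance therefore shows how much time corresponds to a small change of variance at the current level. Revisions move the market to other levels, where the same conversion can be measured. Integrating these conversions turns a change of variance into a change of TtT.

Revisions must be frequent enough to cover the relevant levels, but frequent revisions make slopes hard to measure. With $\lambda$ revisions and $n$ observations, one slope has variance of order $\lambda^3/n$, and an average of $\lambda$ slopes has variance of order $\lambda^2/n$.

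We prove that this trade-off is exact. We assume a common, smooth and strictly increasing volatility profile and a known initial deadline. Revisions are exogenous, arrive at a known rate, and have Lipschitz densities covering an interval $I$. Errors are measured on the event that the current TtT lies in $I$. The results are as follows.

1. The TtT is uniformly consistently estimable if and only if $1\ll\lambda\ll\sqrt n$ (Theorem 1). A bounded switching intensity, as in the infill scheme of Mercuri et al. (2026), is not enough.
2. If the profile has $k+1\ge3$ derivatives and $n^{1/(k+2)}\ll\lambda\ll\sqrt n$, the minimax rate is $\lambda/\sqrt n$, and an explicit estimator has a feasible central limit theorem (Theorem 2). For independent, identically distributed revised values of the TtT, it attains the local asymptotic minimax bound, and disclosing the revision dates does not lower that bound (Theorem 3).
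3. If the deadlines form a homogeneous Doeblin chain, the exact condition is $1\ll\lambda\ll n$. For $\lambda=n^\alpha$ with $1/(k+2)\le\alpha<1$, we determine the minimax exponent, which has turning points at $\alpha=1/3$ and $\alpha=1/2$ (Theorem 4 and Corollary 1).

Recent work on switching diffusions treats different problems. Cheng (2026b) proves local asymptotic normality for parametric models with finitely many hidden regimes over a long horizon. Cheng (2026a) is nonparametric, with observed regimes. Bridges with a random pinning time are studied by Bedini et al. (2017) and Glover (2022), with known volatility and a known prior.

The idea of recovering a monotone curve from levels and slopes is due to Abramson and Müller (1994) and Vittinghoff et al. (1994). For later work on estimating such dynamics, see Paul et al. (2016), Dawson and Müller (2018) and arXiv:2612.36014. Trajectory data in that literature come divided into separate trajectories. Here the division is hidden. When $\lambda\gg n^{1/3}$, a typical slope is smaller than its own estimation error, and a growing number of revisions are too small to detect. The main technical task is to show that these missed revisions cost nothing to first order, all the way up to the threshold $\sqrt n$.

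The unknown level of each regime is an incidental parameter in the sense of Neyman and Scott (1948). We use thresholding (Mancini, 2009) and sample splitting (Schick, 1986). The second estimator, in Theorem 4, adapts the identification idea of transformation models (Horowitz, 1996; Chen, 2002), with calendar time as the covariate.

Section 2 introduces the model and the main estimator. Section 3 states the infill results, and Section 4 concludes. Proofs are collected in the Appendix.

## 2 Perceived time to transition

### 2.1 Deadline-constrained dynamics with an unknown profile

Let $X_t$ be the greenium at a short maturity minus the greenium at a long one. We normalize the window to $[0,1]$ and observe $X$ at $t_i=i/n$, $0\le i\le n$. *Step* $i$ is the interval $(t_i,t_{i+1}]$, and $T_i$ is the deadline perceived during that step. The TtT at $t_i$ is $D_i=T_i-t_i$. Our target is its latest value,
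$$D_*=D_{n-1}.$$

Write $f=g^2$. During step $i$, the spread follows $dX_t=a\{\phi(T_i-t)-X_t\}dt+g(T_i-t)dW_t$, conditioned on $X_{T_i}=0$. Equivalently,
$$dX_t=\{\beta_0(T_i-t)+\beta_1(T_i-t)X_t\}\,dt+g(T_i-t)\,dW_t,\tag{1}$$
where
$$\beta_0(y)+\beta_1(y)x=a\{\phi(y)-x\}-f(y)e^{-ay}\,\frac{e^{-ay}x+a\int_0^ye^{-as}\phi(s)\,ds}{\int_0^ye^{-2as}f(s)\,ds}.$$

Fix an integer $k\ge2$ and constants $\Lambda\ge2$, $\delta\in(0,1)$ and $\bar T$. Fix also a nondegenerate compact interval $I\subset(1+\delta,\bar T-1)$ and a known initial deadline $T_0\in I$, for instance the statutory date.

**Assumption 1.** The function $f$ is continuous on $[0,\bar T]$, with $f(0)=0$ and $0<f\le\Lambda$ elsewhere. On $[\delta/2,\bar T]$ it is of class $C^{k+1}$, its derivatives up to order $k+1$ are bounded by $\Lambda$, and $f,f'\ge1/\Lambda$. Moreover $a\in[0,\Lambda]$, $\phi$ is continuous with values in $[0,\Lambda]$, and $X_0$ is a constant with $|X_0|\le\Lambda$.

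The coefficients $\beta_0,\beta_1$ are then uniformly bounded on $[\delta,\bar T]$. Strict monotonicity means that every regime is in its convergence phase, that is, after the structural time point of Mercuri et al. (2026).

### 2.2 Transition with repeated revisions

Let $\lambda=\lambda_n\in[1,n]$ be known, and put
$$p=\lambda/n,\qquad m=n/\lambda,\qquad\varepsilon=\lambda/\sqrt n.$$

**Assumption 2.** The hidden path $(T_i)$ is independent of $W$ and takes values in $[1+\delta,\bar T]$. At each step $i\ge1$, a *revision* occurs with probability $p$, independently of the past. Without a revision, $T_i=T_{i-1}$. With a revision, $D_i$ has a conditional density $q_i$, which may depend on $i$ and on the whole hidden past. Each $q_i$ is bounded by $\Lambda$ and $\Lambda$-Lipschitz on $\mathbb R$, and almost surely
$$\pi_n:=\frac1{n-1}\sum_{i=1}^{n-1}q_i\ge\frac1\Lambda\quad\text{on }I.$$

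Let $\mathcal M_n$ be the class of models satisfying Assumptions 1 and 2. The objects $g,a,\phi$ and $(q_i)$ are all unknown. We call a model *rolling* if $q_i\equiv\pi$, so that each revision draws a new horizon from a fixed density. The direct analogue of the SRDCM, with a continuum of deadlines, is the following subclass.

**Assumption 3.** We have $q_i(y)=\kappa(T_{i-1},y+t_i)$ for a transition density $\kappa\le\Lambda$ with an invariant density $\rho$. Moreover $\kappa(T,\cdot)\ge\rho/\Lambda$ for all $T$, and $\rho\ge1/\Lambda$ on $I+[0,1]$.

Let $\mathcal H_n\subset\mathcal M_n$ be the class satisfying Assumptions 1–3.

A model is *interior* if its ingredients other than $p$ do not depend on $n$ and it satisfies the relevant assumptions with $\Lambda/2$ in place of $\Lambda$. For a rolling model, we also require $\pi$ to have compact support in $(1+\delta,\bar T-1)$. We take $\Lambda$ large enough that there exist an interior rolling model and an interior model in $\mathcal H_n$ with $\kappa(T,\cdot)\equiv\rho$.

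**Definition 1.** A rate $r_n$ is *attainable* on a class if some estimators $\tilde D_n$ satisfy
$$\lim_{x\to\infty}\limsup_{n\to\infty}\sup_{\mathbb P}\mathbb P\big(|\tilde D_n-D_*|>xr_n,\ D_*\in I\big)=0,$$
where the supremum runs over the class. An attainable rate is *minimax* if no rate $o(r_n)$ is attainable. The TtT is *estimable* if some $r_n\to0$ is attainable.

**Remark 1.** One deadline has to be known. Shifting all deadlines by a constant, and translating $g$ accordingly on the visited range, leaves the volatility path unchanged. By Lemma A.1(ii), the two models then stay at bounded Kullback–Leibler divergence. If $T_0$ is unknown, our estimators still estimate the slippage $T_{n-1}-T_0$. A restriction across regimes is needed for the same reason: with a separate unrestricted profile for each regime, each deadline could be shifted separately.

### 2.3 Calibration without a functional form

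Let $H=f^{-1}$. Between revisions, $H$ evaluated at the spot variance decreases at unit speed. This equation is linear in $H$, and we solve it locally. Suppose $\lambda\to\infty$ and $\varepsilon\to0$, and set
$$K=\lceil\log\min(\lambda,1/\varepsilon)\rceil,\qquad b=K\lfloor m/K^2\rfloor,\qquad h=\max(\varepsilon^{2/3},\lambda^{-1/2}),$$
$$\varsigma=Km^{-1/2},\qquad\eta_1=K(\varsigma+\lambda^{-1}),\qquad\eta_k=K(\varsigma+\lambda^{-k}).$$

**Blocks.** Put $Y_i=\sqrt n\,(X_{t_{i+1}}-X_{t_i})$. For $0\le j<J=\lfloor n/b\rfloor$, block $j$ consists of steps $jb,\dots,(j+1)b-1$ and starts at $s_j=t_{jb}$. Steps divisible by $K$ are *pilot steps*. Let $A_j$ be the mean of $Y_i^2$ over the pilot steps of block $j$. Let $B_j$ be the mean over its other $b'=b-b/K$ steps.

**Segments.** Let $c_1,\dots,c_k$ satisfy $P(1)=\sum_lc_lP(-l)$ for all polynomials $P$ of degree less than $k$. A block $j$ with $k\le j\le J-2$ is *quiet* if
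$$|A_{j+1}-A_j|\le\eta_1\quad\text{and}\quad\Big|A_{j+1}-\sum_{l=1}^kc_lA_{j-l}\Big|\le\eta_k.\tag{2}$$
The second test extrapolates across block $j$ without using it. A *segment* $R$ is a maximal run of quiet blocks whose length is between $2$ and $K^2$. Its *level* $L_R$ is the value of $A_j$ on its first block. With $\bar s_R$ the mean of $(s_j)_{j\in R}$, define
$$Q_R=\sum_{j\in R}(s_j-\bar s_R)^2,\qquad\omega_R=b'Q_R,\qquad\langle y\rangle_R=-\frac1{Q_R}\sum_{j\in R}(s_j-\bar s_R)\,y_j.$$
Thus $\langle y\rangle_R$ is minus the least-squares slope of the sequence $y$ on $R$, and $\omega_R$ is the weight of the segment.

**Local equations.** Divide $[0,\infty)$ into bins $U$ of width $h$ and centres $v_U$. Let $z$ be the vector of the first $k$ orthonormal polynomials on $[-\frac12,\frac12]$, with first component $1$. Put $z_U(v)=z((v-v_U)/h)$ and $Z_U(v)=\int_{v_U}^vz_U$. Define $\hat\theta_U\in\mathbb R^k$ by
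$$\sum_{R:\,L_R\in U}\omega_R\,z_U(L_R)\big\{1-\langle Z_U(B)\rangle_R^\top\hat\theta_U\big\}=0,\tag{3}$$
with $\hat\theta_U=0$ if the system is singular.

**Integration.** Put $\hat H'(v)=\hat\theta_U^\top z_U(v)$ for $v\in U$. The estimator and its squared standard error are
$$\hat D=T_0+\int_{A_0}^{A_{J-1}}\hat H'(v)\,dv-(t_{n-1}-s_{J-1}),\qquad\hat s^2=\sum_U\frac{2h_U^2v_U^2\,\hat\theta_{U,1}^4}{\sum_{R:\,L_R\in U}\omega_R}.\tag{4}$$
Here $h_U$ is the length of the part of $U$ between $A_0$ and $A_{J-1}$, and $0/0=0$.

## 3 $n$-Infill asymptotics and identification of the Time to Transition

### 3.1 General revisions: threshold, rate and efficiency

**Theorem 1.** *The TtT is estimable on $\mathcal M_n$ if and only if $\lambda\to\infty$ and $\lambda/\sqrt n\to0$. Both conditions remain necessary if the revision dates are observed.*

**Proof.** See Appendix A.4. ∎

On the event $\{D_*\in I\}$, define
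$$\sigma_n^2=\left|\int_{T_0}^{D_*}\Big(\frac{g(y)}{g'(y)}\Big)^2\frac{dy}{\pi_n(y)}\right|.$$

**Theorem 2.** *Suppose $\lambda\to\infty$ and $\varepsilon=\lambda/\sqrt n\to0$.*

*(i) The estimator $\hat D$ attains the rate $\varepsilon+\lambda^{-k/2}$ on $\mathcal M_n$. No rate $o(\varepsilon)$ is attainable.*

*(ii) If also $\lambda/n^{1/(k+2)}\to\infty$, then $\varepsilon$ is the minimax rate. On $\{D_*\in I\}$, conditionally on the hidden path,*
$$\frac{\sqrt n}{\lambda}\cdot\frac{\hat D-D_*}{\sigma_n}\Rightarrow N(0,1)\qquad\text{and}\qquad\frac{\hat D-D_*}{\hat s}\Rightarrow N(0,1).$$
*The conditional laws converge in probability, uniformly over $\mathcal M_n$.*

**Proof.** See Appendix A.2, and Appendix A.4 for the lower bound. ∎

Part (ii) gives a confidence interval for the distance between the perceived and the statutory deadline. Its width is governed by the horizons at which the profile is flat or which the market seldom visits.

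To state efficiency, fix an interior rolling model $(f,\pi,a,\phi)$ and put $\sigma^2(y)=|\int_{T_0}^y(g/g')^2/\pi|$. Let $\mathcal X$ be the set of $\chi\in C_c^\infty((\delta,\bar T))$ with $\chi(T_0)=0$. For $\Phi=\mathrm{id}+\varepsilon\chi$, let $\mathbb P_{n,\chi}$ be the rolling model with squared profile $f\circ\Phi^{-1}$, the same $a,\phi$ and $X_0$, and revision law equal to the image of $\pi$ under $\Phi$. It belongs to $\mathcal M_n$ for large $n$.

**Theorem 3.** *Suppose $\lambda\to\infty$ and $\varepsilon\to0$. Let $\ell\ge0$ be bounded, continuous, even and nondecreasing on $[0,\infty)$, and let $N$ be standard normal. Any estimators $\tilde D_n$, even ones that use the revision dates, satisfy*
$$\sup_{\chi\in\mathcal X}\limsup_{n\to\infty}\mathbb E_{n,\chi}\Big[\ell\Big(\frac{\tilde D_n-D_*}{\varepsilon}\Big)\mathbf 1\{D_*\in I\}\Big]\ge\int_I\mathbb E\,\ell(\sigma(y)N)\,\pi(y)\,dy.$$
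*If $\lambda/n^{1/(k+2)}\to\infty$, then $\hat D$ achieves equality.*

**Proof.** See Appendix A.5. ∎

### 3.2 Homogeneous revisions: a second source of information

Under Assumption 3, the law of the calendar deadline settles down, so the law of the TtT moves at unit speed. This movement can be measured even when individual slopes carry almost no information.

**Theorem 4.** *The TtT is estimable on $\mathcal H_n$ if and only if $\lambda\to\infty$ and $m=n/\lambda\to\infty$. In that case the rate*
$$\lambda^{-1/2}+m^{-1/2}\log^2m$$
*is attainable, and no rate of smaller order than $\min(\varepsilon,\lambda^{-1/2})+m^{-1/2}$ is attainable.*

**Proof.** See Appendices A.3 and A.4. ∎

**Corollary 1.** *Let $\lambda=n^\alpha$. The minimax rates are as follows.*

| Range of $\alpha$ | General revisions $\mathcal M_n$ | Homogeneous revisions $\mathcal H_n$ |
|---|---|---|
| $\frac1{k+2}\le\alpha\le\frac13$ | $n^{-(1/2-\alpha)}$ | $n^{-(1/2-\alpha)}$ |
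| $\frac13\le\alpha<\frac12$ | $n^{-(1/2-\alpha)}$ | $n^{-\alpha/2}$ |
| $\frac12\le\alpha<1$ | not estimable | $n^{-(1-\alpha)/2}$, up to a factor $\log^2n$ |

**Proof.** Combine Theorems 1, 2 and 4, using $\mathcal H_n\subset\mathcal M_n$. ∎

In the homogeneous model, accuracy worsens to $n^{-1/6}$ at $\lambda=n^{1/3}$, as slopes become noisy. It then improves to about $n^{-1/4}$ at $\lambda=\sqrt n$, as the moving distribution is better sampled. Beyond that point it worsens again, because the current regime is too short for its variance to be measured well.

## 4 Conclusion

Given a known initial deadline and a common increasing volatility profile, hidden revisions of the deadline identify the Time to Transition without a parametric model. We have found exactly how frequent those revisions must be, and how accurately the TtT can then be estimated.

Two gaps remain in the rates. We do not claim that the term $\lambda^{-k/2}$ in Theorem 2 or the logarithm in Theorem 4 is sharp. The model also excludes microstructure noise and sources of volatility other than the TtT. The German twin-bond sample of Mercuri et al. (2026) ends before their structural time points, so Assumption 1 fails under their calibration, and we draw no empirical conclusion about it.

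## Appendix A Proofs for Section 3

Constants $c,C$ depend only on the constants of the class and on fixed auxiliary functions, and $n$ is large. Upper bounds are proved along an arbitrary sequence of models, which gives uniformity. A *sojourn* is a maximal run of steps with the same deadline. We write
$$V_i=n\int_{t_i}^{t_{i+1}}f(T_i-t)\,dt.$$

We use the inequality of Freedman (1975): a martingale $M$ started at zero, with increments bounded by $B$ and predictable variation at most $V$, satisfies $\mathbb P(|M|\ge x)\le2\exp\{-x^2/(2V+2Bx)\}$.

### A.1 The role of the drift

**Lemma A.1.** *(i) The joint law of the hidden path and $(Y_i^2)$ is within $O(n^{-1/2})$ in total variation of the law under which $Y_i^2=V_i\xi_i$, with $\xi_i$ independent $\chi^2_1$ variables that are independent of the path.*

*(ii) Fix two admissible hidden paths and two sets of coefficients satisfying Assumption 1, with the same $X_0$. Put $\gamma_i=\log(\tilde V_i/V_i)$. The Kullback–Leibler divergence between the two conditional laws of the data is at most $C(1+\sum_i\gamma_i^2)$.*

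**Proof.** Given the path and the earlier observations, (1) shows that $Y_i\sim N(\mu_i\sqrt{V_i'},V_i')$. Here $V_i'=V_i(1+O(1/n))$ depends only on the path, and $|\mu_i|\le C(1+|X_{t_i}|)/\sqrt n$. The conditional fourth moments of $X$ are bounded. Part (ii) follows from the chain rule and the formula for the divergence between two normal laws.

For (i), the density of $|N(\mu,1)|$ with respect to $|N(0,1)|$ is $e^{-\mu^2/2}\cosh(\mu x)$, with second moment $\cosh\mu^2$. The divergence is therefore at most $\log\cosh\mu^2\le\mu^4/2$. By the chain rule and convexity, the divergence of the law of $(Y_i^2)$ from that of $(V_i'\xi_i)$ is at most $\sum_i\mathbb E\mu_i^4/2=O(1/n)$. The divergence between the laws of $(V_i'\xi_i)$ and $(V_i\xi_i)$ is also $O(1/n)$. Apply Pinsker's inequality twice. ∎

Both estimators use only squared increments. In Appendices A.2 and A.3 we may therefore assume $Y_i^2=V_i\xi_i$.

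### A.2 Upper bound and central limit theorem in Theorem 2

Write $x\lesssim y$ for $x\le K^Cy$. Every power of $K$ is negligible against every positive power of $\lambda$ or of $1/\varepsilon$. Put
$$d_n=K^2\eta_1+C(\varsigma\log\lambda+\lambda^{-1}\log^2\lambda),$$
with $C$ large. Since $m^{-1/2}=\varepsilon\lambda^{-1/2}$, we have
$$\eta_k\le\eta_1\le d_n\lesssim h\lambda^{-1/2}\log^2\lambda,\qquad\lambda\eta_1\eta_k\lesssim\varepsilon^2+\varepsilon\lambda^{-1/2}+\lambda^{-k}.\tag{A.1}$$

Let $\bar A_j,\bar B_j$ be the means of $A_j,B_j$ given the path, and put $e_j=B_j-\bar B_j$. By Bernstein's inequality, conditionally on the path and for $x\ge1$,
$$\mathbb P(|A_j-\bar A_j|>x\varsigma)\le2e^{-cx},\qquad\mathbb P(|e_j|>x\varsigma)\le2e^{-cx}.\tag{A.2}$$

A block is *missed* if it is quiet and contains a revision. A segment is *clean* if it contains no missed block. Define
$$\nu_j=1+\max_{|j'-j|\le K^2}|A_{j'}-\bar A_{j'}|/\varsigma,\qquad\mathcal N=\sum_{j\text{ missed}}\nu_j.$$

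**Lemma A.2.** $\mathbb E\mathcal N\lesssim\lambda\eta_k$.

**Proof.** Condition on the path before block $j$, which determines $y_0=\sum_lc_l\bar A_{j-l}$. We claim that, for all $x>0$,
$$\mathbb P\big(\text{block }j\text{ contains a revision},\ |\bar A_{j+1}-y_0|\le x\big)\le Cx.\tag{A.3}$$

The probability that the revisions in blocks $j$ and $j+1$ occur exactly at $N$ given steps, with values in $dy_1,\dots,dy_N$, is at most $(\Lambda p)^Ndy_1\cdots dy_N$. If the first of these steps is in block $j$, then $\bar A_{j+1}=\sum_rF_r(y_r)$. Here $F_r'$ is at least $1/\Lambda$ times the fraction of the pilot steps of block $j+1$ governed by revision $r$.

These fractions sum to one, so $F_r'\ge1/(\Lambda N)$ for some $r$. The values for which $|\bar A_{j+1}-y_0|\le x$ thus form a set of volume at most $2x\Lambda N\bar T^{N-1}$. Summing over at most $(2b)^N/N!$ choices of steps, and then over $N$, proves (A.3), because $bp\le1$.

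If $j$ is missed and $\nu_j\in[x,x+1)$, then (2) gives $|\bar A_{j+1}-y_0|\le Cx\eta_k$. This last event depends only on the path. Hence (A.2) and (A.3) give
$$\mathbb E[\nu_j\mathbf 1\{j\text{ missed}\}]\le\sum_{x=1}^\infty(x+1)\cdot Cx\eta_k\cdot CK^2e^{-cx}\lesssim\eta_k.$$
There are $J\lesssim\lambda$ blocks. ∎

Let $\Omega_n$ be the event on which the following hold:

- (a) there are at most $2\lambda$ revisions, and at most $\log\lambda$ in each block;
- (b) no sojourn has more than $m\log^2\lambda$ steps;
- (c) there is no revision in block $0$ or from block $J-1$ onwards;
- (d) $\mathcal N\le K^C\lambda\eta_k$;
- (e) $|A_j-\bar A_j|\le C\varsigma\log\lambda$ for all $j$.

For large $C$, $\mathbb P(\Omega_n)\to1$. This follows from binomial and geometric tail bounds, the inequality $bp\le1/K$, Lemma A.2 and (A.2). Likewise, the event $\Omega_n'=\{\max_j|e_j|\le C\varsigma\log\lambda\}$ has probability tending to one.

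On $\Omega_n$, split a block into runs of $K$ steps, each beginning with a pilot step. In a run without revision, $V_i$ varies by $O(K/n)$, and at most $\log\lambda$ runs contain a revision. Therefore
$$|\bar A_j-\bar B_j|\le CK(1/n+\log\lambda/b)\le\varsigma.$$
Together with the first test in (2), this has three consequences on $\Omega_n$:

- For $j\in R$, the value $\bar B_j$ is within $d_n$ of $L_R$. On $\Omega_n'$, so is $B_j$.
- If $R$ is clean, the spot variance stays within $d_n$ of $L_R$ throughout the sojourn containing $R$.
- If $R$ contains a missed block $j$, then
$$\max_{j',j''\in R}|\bar B_{j'}-\bar B_{j''}|\lesssim\eta_1\nu_j.\tag{A.4}$$

Call a bin *relevant* if it is within distance $h$ of $f(I)$. There are $O(1/h)$ such bins. For each of them, put
$$y_U=H(v_U),\qquad G_U=f'(y_U),\qquad w_U=\frac{h\,\pi_n(y_U)}{2\varepsilon^2G_U}\asymp\frac h{\varepsilon^2}.$$
A segment of $r$ blocks has weight
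$$\omega_R=(1-K^{-1})(1-r^{-2})\frac{(rb)^3}{12n^2}\lesssim\frac n{\lambda^3}.\tag{A.5}$$

**Lemma A.3.** *With probability tending to one, uniformly over relevant bins,*
$$\sum_{R:\,L_R\in U}\omega_Rz_U(L_R)z_U(L_R)^\top=w_U(\mathrm{Id}+o(1)),$$
*and the segments that are not clean have total weight $o(w_U)$.*

**Proof.** By (d), (A.1) and (A.5), the segments that are not clean have total weight $\lesssim\eta_k/\varepsilon^2$, which is $o(w_U/K)$. Cut each bin into $K$ equal cells. It suffices to show that the clean segments with level in a given cell have total weight $(1+o(1))w_U/K$, uniformly over cells. The matrix is then a Riemann sum for $w_U\int zz^\top=w_U\mathrm{Id}$.

*Step 1: comparison with sojourns.* Let $i_1<i_2<\cdots$ be the revision steps and put $\tau_r=i_{r+1}-i_r$. Prolong the last sojourn beyond the window, so that each $\tau_r$ is geometric with mean $m$ and independent of the path up to step $i_r$.

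The blocks containing $i_r$ and $i_{r+1}$ are the *end blocks* of sojourn $r$, and those strictly between them are its *inner blocks*. Call the sojourn *good* if $\sqrt Kb\le\tau_r\le K^2b$ and $|A_j-\bar A_j|\le\sqrt K\varsigma$ for all its inner blocks $j<J$. Put
$$\zeta_r^+=\min(\tau_r/m,\log^2\lambda)^3,\qquad\zeta_r^-=(\tau_r/m)^3\,\mathbf 1\{r\text{ is good}\}.$$
By (b) and (A.5), the clean segments inside sojourn $r$ have total weight at most $\zeta_r^+n/(12\lambda^3)$.

Conversely, consider a good sojourn other than the last. Along its inner blocks, $\bar A_j$ is a function of $s_j$ with $k$ bounded derivatives. The left-hand sides of (2) are therefore at most $C(\lambda^{-1}+\sqrt K\varsigma)$ and $C(\lambda^{-k}+\sqrt K\varsigma)$ whenever they involve only inner blocks. So all inner blocks are quiet, except possibly the first $k$ and the last one.

If neither end block is missed, neither is quiet. The sojourn then contains a clean segment of at least $\tau_r/b-k-3$ blocks, whose weight is $(1-o(1))\zeta_r^-n/(12\lambda^3)$.

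A missed block is an end block of at most two good sojourns. These exceptional sojourns, together with the initial and final ones, account for a weight $\lesssim(\mathcal N+\log^6\lambda)n/\lambda^3$, which is $o(w_U/K)$.

*Step 2: concentration.* Condition on the path up to step $i_r$ and on the earlier $\xi_i$. Both $\zeta_r^\pm$ then have mean $6+o(1)$, uniformly. Indeed, $\tau_r/m$ converges with all its moments to a standard exponential variable. Also $\sqrt Kb/m\to0$ and $K^2b/m\to\infty$, and the noise condition fails with probability at most $2K^2e^{-c\sqrt K}$.

Let $\Gamma$ be an interval within $O(h)$ of $I$, with $|\Gamma|\ge ch/K$. Reveal the first $2\lambda$ sojourns one at a time. The compensator of $\sum_r\mathbf 1\{D_{i_r}\in\Gamma\}\zeta_r^\pm$ is $(6+o(1))\sum_r\int_\Gamma q_{i_r}$. When the steps are revealed one at a time, the compensator of $\sum_r\int_\Gamma q_{i_r}$ is $p(n-1)\int_\Gamma\pi_n$.

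Both martingales have increments bounded by $\log^6\lambda$ and predictable variation at most $C\lambda|\Gamma|\log^{12}\lambda$. Apply Freedman's inequality with $x=\lambda|\Gamma|/\log\lambda$. On $\Omega_n$, outside an event of probability $O(\exp(-\lambda^{1/4}))$, we obtain
$$\sum_r\mathbf 1\{D_{i_r}\in\Gamma\}\zeta_r^\pm=(6+o(1))\,\lambda\int_\Gamma\pi_n.$$

Take for $\Gamma$ the image under $H$ of a cell enlarged or shrunk by $d_n=o(h/K)$. Then $\int_\Gamma\pi_n=(1+o(1))h\pi_n(y_U)/(KG_U)$. Multiplying by $n/(12\lambda^3)$ gives $(1+o(1))w_U/K$. A union bound over the $O(K/h)$ cells completes the proof. ∎

**Proof of the upper bound and the central limit theorem.** Let $\mathcal G$ be generated by the path and the pilot variables $\xi_i$. The segments, their levels and weights, and $\Omega_n$ are $\mathcal G$-measurable. Given $\mathcal G$, the $e_j$ are independent and centred, with $\mathbb Ee_j^2\le C/b'$ and $\mathbb Ee_j^4\le C/b'^2$.

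We work on the $\mathcal G$-measurable event on which $\Omega_n$, the conclusion of Lemma A.3 and $D_*\in I$ all hold. The event $\Omega_n'$ is used only to justify Taylor expansions.

We need three properties of the least-squares slope.

- **(P1)** It vanishes on constants, and $|\langle y\rangle_R|\lesssim\lambda\max_j|y_j|$.
- **(P2)** If $y_j=F(T-s_j)$, then $\langle y\rangle_R$ is an average of values of $F'$ on the interval spanned by the points $T-s_j$.
- **(P3)** For bounded $\mathcal G$-measurable $u_j$, $\operatorname{Var}(\langle ue\rangle_R\mid\mathcal G)\le C/\omega_R$.

Property (P2) holds because the slope is a convex combination of difference quotients. The other two follow from the definition.

*Step 1: an exact equation.* Define
$$\bar f(y)=\frac1{b'}\sum_{0\le i<b,\ K\nmid i}n\int_{t_i}^{t_{i+1}}f(y-s)\,ds,\qquad\bar H=\bar f^{-1}.$$
On $[\delta,\bar T]$, the function $\bar f$ satisfies the same derivative bounds as $f$ and is within $C/\lambda$ of $f$ in $C^1$. In a block without revision, $\bar B_j=\bar f(D_{jb})$. Hence $\langle\bar H(\bar B)\rangle_R=1$ on every clean segment. By (c) and (e),
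$$\hat D-D_*=\int_{A_0}^{A_{J-1}}(\hat H'-\bar H')\,dv+O(\varsigma\log\lambda).\tag{A.6}$$
The remainder is $o(\varepsilon)$, and the integral involves only relevant bins.

Let $P_U=\theta_U^\top Z_U$ be the Taylor polynomial of degree $k$ of $\bar H-\bar H(v_U)$ at $v_U$. Within distance $h$ of $v_U$, we have $|P_U'-\bar H'|\le Ch^k$ and $|P_U''|\le C$. Equation (3) reads $M_U(\hat\theta_U-\theta_U)=S_U$, where
$$M_U=\frac1{w_U}\sum_{L_R\in U}\omega_Rz_U(L_R)\langle Z_U(B)\rangle_R^\top,\qquad S_U=\frac1{w_U}\sum_{L_R\in U}\omega_Rz_U(L_R)\{1-\langle P_U(B)\rangle_R\}.$$

*Step 2: the matrix.* Write $M_U=M_U^0+E_U$, where the $\mathcal G$-measurable matrix $M_U^0$ uses $\bar B$ in place of $B$.

On clean segments, (P2) gives $\langle Z_U(\bar B)\rangle_R=G_Uz_U(L_R)+o(1)$. By (P1) and (A.4), the other segments contribute $\lesssim\eta_1\mathcal N/h$ to $M_U^0$, which is $o(1)$ by (d) and (A.1). Lemma A.3 yields $M_U^0=G_U\mathrm{Id}+o(1)$, uniformly.

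On $\Omega_n'$ we have $Z_U(B_j)=Z_U(\bar B_j)+z_U(\bar B_j)e_j+O(e_j^2/h)$. By (P3), the linear part of $E_U$ has conditional second moment at most $C/w_U\le C\varepsilon^2/h$. By (P1) and Minkowski's inequality, the quadratic part has conditional $L^2$ norm $\lesssim\lambda/(mh)=\varepsilon^2/h$. Thus
$$\mathbb E\big[|E_U|^2\mathbf 1_{\Omega_n'}\mid\mathcal G\big]\lesssim\varepsilon^2/h.\tag{A.7}$$
Summing over bins and using $\varepsilon^2/h^2\le\varepsilon^{2/3}$ shows that $\max_U|E_U|=o_P(1)$.

*Step 3: the right-hand side.* Write $S_U=N_U+\Delta_U$, where
$$N_U=-\frac1{w_U}\sum_{L_R\in U}\omega_Rz_U(L_R)\langle P_U'(\bar B)e\rangle_R,\qquad\mathbb E[|N_U|^2\mid\mathcal G]\le C\varepsilon^2/h.$$
The remainder $\Delta_U$ has three parts.

- On clean segments, $1-\langle P_U(\bar B)\rangle_R=\langle(\bar H-P_U)(\bar B)\rangle_R=O(h^k)$, by (P2).
- On a segment with a missed block $j$, $|1-\langle P_U(\bar B)\rangle_R|\lesssim\lambda\eta_1\nu_j$, by (P1) and (A.4). These segments contribute $\lesssim\eta_1\mathcal N\lesssim\lambda\eta_1\eta_k$ to $\sum_Uh|\Delta_U|$.
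- On $\Omega_n'$, the quadratic Taylor remainder contributes a term with conditional mean $\lesssim\lambda/m=\varepsilon^2$ to each $|\Delta_U|$.

Since $h^k\le\varepsilon^{4/3}+\lambda^{-k/2}$, (A.1) gives
$$\sum_Uh|\Delta_U|=o_P(\varepsilon)+O_P(\lambda^{-k/2}).$$

Now $\hat\theta_U-\theta_U=(M_U^0)^{-1}N_U+O(|E_U||N_U|+|\Delta_U|)$. By (A.7) and the Cauchy–Schwarz inequality, $\sum_Uh|E_U||N_U|\mathbf 1_{\Omega_n'}$ has conditional mean $\lesssim\varepsilon^2/h\le\varepsilon^{4/3}$.

Let $u_U$ be the oriented integral of $z_U$ over the part of $U$ between $A_0$ and $A_{J-1}$. Then (A.6) becomes
$$\hat D-D_*=\Xi_n+o_P(\varepsilon)+O_P(\lambda^{-k/2}),\qquad\Xi_n=\sum_Uu_U^\top(M_U^0)^{-1}N_U.\tag{A.8}$$

*Step 4: variance and normality.* Given $\mathcal G$, the $N_U$ are centred and independent. On a clean segment with level in $U$, we have $\operatorname{Var}(e_j\mid\mathcal G)=(2v_U^2+o(1))/b'$ and $P_U'(\bar B_j)=1/G_U+o(1)$. Lemma A.3 and (P3) give
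$$\operatorname{Cov}(N_U\mid\mathcal G)=\frac{2v_U^2}{G_U^2w_U}(\mathrm{Id}+o(1)).$$

For bins lying entirely between $A_0$ and $A_{J-1}$, $u_U=\pm h(1,0,\dots,0)^\top$. The two end bins contribute $O(h\varepsilon^2)$ to the variance. Summing over the full bins,
$$\operatorname{Var}(\Xi_n\mid\mathcal G)=\varepsilon^2\sum_U\frac{4v_U^2\,h}{G_U^3\pi_n(y_U)}+o(\varepsilon^2)=\varepsilon^2(\sigma_n^2+o(1)).\tag{A.9}$$
The last equality uses the substitution $v=f(y)$ and the identity $2f/f'=g/g'$. As $\sigma_n\le C$, this proves the upper bound in (i).

The variable $\Xi_n$ is a sum over segments of conditionally independent terms, each with variance at most $Ch^2\omega_R/w_U^2\lesssim\varepsilon^2/\lambda$. Each term is a linear combination of centred $\chi_1^2$ variables, so its kurtosis is at most $15$.

Moreover $\sigma_n^2\ge c|D_*-T_0|$. Conditioning on the last revision step gives $\mathbb P(|D_*-T_0|\le x)\le2\Lambda x+o(1)$, so $\sigma_n$ is bounded away from zero in probability. Lyapunov's theorem therefore applies conditionally on $\mathcal G$. In (ii) we have $\lambda^{-k/2}=o(\varepsilon)$, so (A.8) gives the first limit.

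Finally, the bounds of Step 3 show that $\max_U|N_U|$ and $\max_U|\Delta_U|$ are $o_P(1)$. Thus $\hat\theta_{U,1}=1/G_U+o_P(1)$, uniformly. Lemma A.3 and (A.9) then give $\hat s^2/\varepsilon^2=\sigma_n^2+o_P(1)$, which proves the second limit. ∎

### A.3 Upper bound in Theorem 4

Put $r_n=\lambda^{-1/2}+m^{-1/2}\log^2m$. In this subsection, blocks have $b=\lceil m\rceil$ steps and start at $s_j=t_{jb}$. We let $B_j$ be the mean of all the $Y_i^2$ in block $j$, and $\bar B_j$ its mean given the path.

Set $\eta=C_1(m^{-1/2}\log m+\lambda^{-1})$. Choose $C_1$ so that $|B_j-\bar B_j|>\eta/4$ has conditional probability at most $1/m$, and so that $|\bar B_{j+1}-\bar B_j|\le\eta/2$ when the two blocks contain no revision. Define the uniformly bounded statistics
$$\Upsilon_j(v)=(1-p)^{-2b}\,\mathbf 1\{|B_{j+1}-B_j|\le\eta,\ B_j\le v\}.$$

The one-step kernel of $(T_i)$ dominates $(p/\Lambda)\rho$. From any starting point, its law after $i$ steps is therefore within $e^{-pi/\Lambda}$ of $\rho$ in total variation. Let $F$ be the distribution function of $\rho$.

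*Step 1: the mean.* We claim that, uniformly for $s_j\in[0.2,0.8]$ and $v$ in a small fixed neighbourhood of $f(I)$,
$$\mathbb E\Upsilon_j(v)=F(H(v)+s_j)+O(r_n).\tag{A.10}$$

The event that blocks $j$ and $j+1$ contain no revision has probability $(1-p)^{2b}$ and is independent of $T_{jb-1}$. On that event, except with probability $2/m$, the test is passed and $B_j=f(T_{jb-1}-s_j)+O(\eta)$. Since $F$ and $H$ are Lipschitz, this event contributes $F(H(v)+s_j)+O(r_n)$.

It remains to bound the probability that there is a revision and $|\bar B_{j+1}-\bar B_j|\le2\eta$. Suppose that the last revision in the two blocks is at step $jb+l$, with value $y$, and put $x_l=\min(l,2b-l)/b$. Given the earlier path, the derivative of $\bar B_{j+1}-\bar B_j$ in $y$ is at least $x_l/\Lambda-C/\lambda$.

For $C_2$ large, a position with $x_l\ge C_2\eta$ thus contributes at most $Cp\eta/x_l$. The other positions together contribute at most $C\eta$. The total is $O(\eta\log(1/\eta))=O(r_n)$, which proves (A.10).

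*Step 2: averaging in time.* Fix a $C^2$ probability density $\psi$ supported in $[0.3,0.7]$. For $|s|\le0.1$, put
$$N_v(s)=\frac bn\sum_j\psi(s_j-s)\Upsilon_j(v),\qquad\Psi(x)=\int\psi(t)F(x+t)\,dt.$$
Then $\Psi'\ge1/\Lambda$ on $I+[-0.3,0.3]$, and $\mathbb EN_v(s)=\Psi(H(v)+s)+O(r_n)$.

Mixing gives $|\operatorname{Cov}(\Upsilon_j(v),\Upsilon_{j'}(v))|\le Ce^{-|j-j'|/\Lambda}$. Hence $N_v(s)$ and $N_v'(s)$ have variance $O(1/\lambda)$. Bounding the supremum of the centred process by its value at zero and the integral of its derivative, we obtain
$$\mathbb E\sup_{|s|\le0.1}|N_v(s)-\Psi(H(v)+s)|\le Cr_n.\tag{A.11}$$

*Step 3: the estimator.* Fix an integer $L\ge20\Lambda^2$. Let $v_0$ and $v_L$ be the means of the first and of the last $\lceil m/\log m\rceil$ values of $Y_i^2$. With probability tending to one, these two stretches contain no revision. Thus, on $\{D_*\in I\}$,
$$H(v_0)=T_0+O_P(r_n),\qquad H(v_L)=D_*+O_P(r_n).$$

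Interpolate $v_1,\dots,v_{L-1}$ linearly. With probability tending to one, $|H(v_{l+1})-H(v_l)|\le0.1$ for all $l$. Let $\hat x_l$ be the smallest minimizer of $|N_{v_l}(s)-N_{v_{l+1}}(0)|$ over $|s|\le0.1$, and estimate $D_*$ by $T_0+\sum_{l<L}\hat x_l$.

By mixing, $(v_0,v_L)$ is independent of the data used in the functions $N_v$, up to an error $O(e^{-c\lambda})$ in total variation. We may therefore apply (A.11) in probability at the levels $v_l$. The lower bound on $\Psi'$ gives $\hat x_l=H(v_{l+1})-H(v_l)+O_P(r_n)$. Summing over $l$ proves the claim. ∎

### A.4 Lower bounds and proof of Theorem 1

**Proposition A.1.** *In each case below, no rate $o(u_n)$ is attainable along any subsequence, even if the revision dates are observed.*

*(a) The class $\mathcal M_n$, with $u_n=\min(1,\varepsilon)$.*

*(b) The class $\mathcal H_n$, with $u_n=\min(\varepsilon,\lambda^{-1/2})$.*

*(c) The class $\mathcal H_n$, with $u_n=m^{-1/2}$.*

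*(d) The class $\mathcal H_n$, with $u_n=1$, if $\lambda$ is bounded.*

**Proof.** Choose $y\ne T_0$ in the interior of $I$ and a small $\zeta\in(0,1)$. Choose a smooth $\chi$, supported in the interior of $I$, with $\chi=0$ on $[T_0-\zeta,T_0]$ and $\chi=1$ on $[y-2\zeta,y+\zeta]$. Put $u=c_0u_n$ and $\Phi=\mathrm{id}+u\chi$. For small $c_0$, the map $\Phi$ is a diffeomorphism that preserves $I$, and the models below belong to the stated classes.

In case (a), $\mathbb P$ is an interior rolling model. The alternative $\tilde{\mathbb P}$ has squared profile $f\circ\Phi^{-1}$, and its revision law is the image of $\pi$ under $\Phi$.

In the other cases, $\mathbb P$ is an interior model with $\kappa(T,\cdot)\equiv\rho$. In (b) and (d), the alternative has the same $\rho$ and squared profile $f\circ\Phi^{-1}$. In (c), it is the same model.

Under $\mathbb P$, the *skeleton* is the list of revision steps and revised values $D_{i_r}$. Under $\tilde{\mathbb P}$, it is the same list with $\Phi^{-1}$ applied to every revised value, or only to the last one in case (c). A skeleton thus determines one hidden path under each hypothesis. It also determines two targets, $D_*$ and $D_*'$, and the numbers $\gamma_i$ of Lemma A.1(ii).

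*Step 1: the skeleton laws have bounded divergence.* In case (a) they coincide. In the other cases, the values are independent given the revision steps. Applying $\Phi^{-1}$ changes a density $q$ into $(q\circ\Phi)\Phi'$, which equals $q$ outside $I$ and $q(1+O(u))$ on $I$. Each transformed value therefore costs at most $Cu^2$. The total is at most $C\lambda u^2\le C$ in (b) and (d), and at most $Cu^2$ in (c).

*Step 2: an event on which the data are uninformative.* We construct skeleton events $F_n$ with $\liminf\mathbb P(F_n)>0$, on which
$$D_*,D_*'\in I,\qquad D_*'-D_*=u,\qquad\sum_i\gamma_i^2\le C.\tag{A.12}$$
The first two properties hold if there is a revision, the last revised value lies in $[y-\zeta,y+\zeta]$, and the last sojourn lasts a time at most $\zeta$. This event has probability at least $c$, since $\lambda\ge1$.

In (a) and (b), use the bound $|\Phi^{-1}(\Phi(x)-s)-(x-s)|\le Cus$. It shows that $|\gamma_i|$ is at most $Cu$ times the age of the current sojourn at $t_{i+1}$. Hence $\mathbb E\sum_i\gamma_i^2\le Cu^2n/\lambda^2\le C$.

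In (c), only the last sojourn is affected, so $\mathbb E\sum_i\gamma_i^2\le Cu^2m\le C$. In these three cases, Markov's inequality completes the construction.

In (d), let $F_n$ require that all sojourns last at most $\zeta$ and that all revised values lie in $[y-\zeta,y+\zeta]$. Its probability is bounded below when $1\le\lambda\le C$. On $F_n$, the map $\Phi$ is a translation on each visited interval, so every $\gamma_i$ is zero.

*Step 3: conclusion.* Suppose that $\tilde D_n$ attains a rate $o(u)$. The event $G_n=F_n\cap\{|\tilde D_n-D_*'|\ge u/2\}$ then satisfies $\tilde{\mathbb P}(G_n)\to0$.

Any two laws satisfy $P(G)\log(1/Q(G))\le\mathrm{KL}(P\|Q)+\log2$. Applied to the skeleton laws, this shows that $\tilde{\mathbb P}(G_n\mid\text{skeleton})\to0$ in $\mathbb P$-probability. Applied conditionally on the skeleton, with (A.12) and Lemma A.1(ii), it gives $\mathbb P(G_n)\to0$.

We also have $\mathbb P(F_n\cap\{|\tilde D_n-D_*|\ge u/2\})\to0$. These two events cover $F_n$, which is a contradiction. ∎

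**Proof of Theorem 1.** Sufficiency is the upper bound in Theorem 2(i). If $\lambda$ is bounded along a subsequence, apply case (d) and the inclusion $\mathcal H_n\subset\mathcal M_n$. If $\varepsilon$ is bounded away from zero along a subsequence, apply case (a). ∎

**Completion of Theorems 2 and 4.** Case (a) is the lower bound in Theorem 2. Cases (c) and (d) give the necessity of the two conditions in Theorem 4. For its lower bound, pass to a subsequence on which one of the two terms dominates, and apply case (b) or (c). ∎

### A.5 Proof of Theorem 3

Under $\mathbb P_{n,\chi}$, the law of $D_*$ converges to $\pi$, and $\sigma_n-\sigma(D_*)\to0$ on $\{D_*\in I\}$. Equality for $\hat D$ therefore follows from Theorem 2(ii). We now prove the lower bound.

*Step 1: the directions.* Choose an orthonormal basis of $L^2(I,(g'/g)^2\pi\,dy)$ consisting of smooth functions supported in the interior of $I$. Choose $\chi_1,\chi_2,\ldots\in\mathcal X$ whose derivatives equal these functions on the convex hull of the support of $\pi$. By Parseval's identity,
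$$\sum_l\chi_l(y)^2=\sigma^2(y),\qquad y\in I.\tag{A.13}$$
Fix $L$, put $\vec\chi=(\chi_1,\dots,\chi_L)^\top$, and take $\chi=u^\top\vec\chi$ with $u\in\mathbb R^L$.

*Step 2: two negligible modifications.* Draw a skeleton $(i_r,y_r)$ from the unperturbed model, and let $D^0$ be its target. The model $\mathbb P_{n,\chi}$ uses the revised values $y_r+\varepsilon\chi(y_r)$. Let $2\vartheta_r$ be the duration of sojourn $r$ within the window, and let $x_r=y_r-\vartheta_r$ be the unperturbed TtT at its midpoint.

First, replace each revised value by $y_r+\varepsilon\chi(x_r)$. Given the revision steps, the two maps of $y_r$ differ by $O(\varepsilon\vartheta_r)$ in $C^1$. Since $\pi$ is Lipschitz, the joint law changes by $O(\varepsilon\sum_r\vartheta_r)=O(\varepsilon)$ in total variation.

Second, replace the drift coefficients in (1) by those of the unperturbed model along the unperturbed path. The coefficients differ by $o(1)$ uniformly. By Girsanov's theorem and Pinsker's inequality, this changes the law by $o(1)$.

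The skeleton now has the same law for all $u$. Given the skeleton, the one-step innovations of $X$ are the same functions of the data for all $u$. They are independent centred normal variables. The target is $D^0+\varepsilon\chi(D^0)+o_P(\varepsilon)$.

*Step 3: local asymptotic normality.* At signed time $s$ from the midpoint of sojourn $r$, the perturbation changes the logarithm of the spot variance by
$$\log\frac{f(\Phi^{-1}(\Phi(x_r)-s))}{f(x_r-s)}=\varepsilon s\,\frac{\chi'f'}{f}(x_r)+O\big(\varepsilon|s|(\varepsilon+|s|)\big).$$
Let $\gamma_i$ be the logarithm of the ratio of the innovation variances. It lies between the extreme values of this expression on step $i$.

The sums of squares arising from the remainder, from the discretization and from the initial sojourn tend to zero in probability. Also $\max_i|\gamma_i|\to0$. There are $\lambda(1+o_P(1))$ sojourns, and the third moment of a duration is asymptotic to $6/\lambda^3$. The law of large numbers gives
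$$\sum_i\gamma_i^2=\varepsilon^2n\sum_r\Big(\frac{\chi'f'}f\Big)^2(x_r)\,\frac{(2\vartheta_r)^3}{12}+o_P(1)\ \longrightarrow\ \frac12\int\Big(\frac{\chi'f'}f\Big)^2\pi=2|u|^2.$$

Let $\xi_i$ be the squared standardized innovations under $u=0$. The log-likelihood ratio is
$$\frac12\sum_i\{\xi_i(1-e^{-\gamma_i})-\gamma_i\}=u^\top\mathsf Z_n-\frac{|u|^2}2+o_P(1).$$
Here $u^\top\mathsf Z_n$ is $\frac12\sum_i\gamma_i(\xi_i-1)$ with $\gamma_i$ replaced by its leading term, which is linear in $u$. By Lyapunov's theorem, $\mathsf Z_n\Rightarrow N(0,\mathrm{Id})$ conditionally on the skeleton.

*Step 4: the risk bound.* Under $u=0$, pass to a subsequence along which
$$\big(D^0,\ \mathsf Z_n,\ (\tilde D_n-D^0)/\varepsilon\big)\Rightarrow(\mathsf Y,\mathsf Z,\mathsf E).$$
Here $\mathsf E\in[-\infty,\infty]$, while $\mathsf Y\sim\pi$ and $\mathsf Z\sim N(0,\mathrm{Id})$ are independent. By Le Cam's third lemma (van der Vaart, 1998, Theorem 6.6), the risk at $u$ converges along this subsequence to
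$$\mathcal R(u)=\mathbb E\Big[e^{u^\top\mathsf Z-|u|^2/2}\,\ell\big(\mathsf E-u^\top\vec\chi(\mathsf Y)\big)\mathbf 1\{\mathsf Y\in I\}\Big].$$

Average over $u\sim N(0,s^2\mathrm{Id})$. Given $\mathsf Z$, the exponential factor turns this law into a multiple of a normal law with covariance $s^2(1+s^2)^{-1}\mathrm{Id}$. The multiple depends only on $\mathsf Z$ and has mean one. By Anderson's lemma (van der Vaart, 1998, Lemma 8.5), the mean of $\ell$ under a normal law of given variance is smallest when that law is centred. Hence
$$\sup_u\mathcal R(u)\ge\int_I\mathbb E\,\ell\Big(\frac{s}{\sqrt{1+s^2}}\,|\vec\chi(y)|\,N\Big)\,\pi(y)\,dy.$$
Let $s\to\infty$ and $L\to\infty$, and use (A.13). ∎
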